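# The Price of Existence for Sampling in BV-Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillemet and Unser showed that an inverse problem regularized by the BV norm on an interval can lack a solution when it mixes point samples with integral measurements. We ask how much the regularizer must be distorted to restore existence for a whole class of measurements.

We compute the infimal distortion for every Banach space of weak\*-continuous measurements and every countable family of samples. The lower bound requires neither convexity nor semicontinuity. For integrals against $L^1$ densities, no coercive regularizer that is finite on the unit steps guarantees existence at all sample positions. For $L^p$ densities with $p>1$, an arbitrarily small discount on jumps at dyadic points does, and it makes every solution a spline. For Fourier measurements of Wiener type and right limits at interior points, the infimal distortion is 3 for countably many positions and infinite for uncountably many.

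**Keywords:** bounded variation, sampling, existence of minimizers, renorming, Simons' inequality, splines.

## 1. Introduction

Functions of bounded variation (BV) are the standard model for signals with edges. To recover such a signal from $m$ linear measurements $\Phi f\approx \mathbf y$, one minimizes
$$
\mathcal J(f)=\|\mathbf y-\Phi f\|_2^2+\lambda R(f), \tag{1}
$$
where $R$ is usually the BV norm. When the measurements are weak\*-continuous, there is a piecewise-constant minimizer with at most $m$ jumps [2, 3, 6, 16]. This theory does not cover the *samples*
$$
\langle\delta_t^\omega,f\rangle=\omega f(t^+)+(1-\omega)f(t^-),\qquad \omega\in[0,1]. \tag{2}
$$

Guillemet and Unser proved that spline solutions still exist if the other measurements are supported away from the sample positions [9, Theorem 3]. They also showed that this restriction cannot simply be dropped, since the pair $f(0^+)$, $\int_0^1f$ yields a problem without a solution [9, Proposition 7].

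Their counterexample concerns one particular regularizer. We ask whether another regularizer, chosen once for a whole class of measurements, removes the restriction, and how far from the BV norm it must be. We call the infimal distortion the *price of existence*.

### 1.1. Contributions

All results concern functions whose derivative is a finite measure on $[0,1]$, or their higher-order analogues.

(i) **Exact Price.** For any Banach space of weak\*-continuous measurements and any countable family of samples, the price equals the BV norm needed to imitate a unit step placed infinitely close to a sample (Theorem 3). The lower bound applies to arbitrary regularizers (Theorem 2).

(ii) **A Universal Weight.** Fix a modulus of continuity for the step responses of the measurements. An arbitrarily small reweighting of the BV norm then gives existence for all such measurements and all samples, with no condition on supports. Every solution is a spline, with knots in a finite set that does not depend on the data (Theorem 4). No shift-invariant norm guarantees spline solutions, even for smooth step responses (Proposition 3).

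(iii) **Sharp Thresholds.** One sample and one $L^1$ density, suitably chosen, defeat any coercive regularizer that is finite on the unit steps (Theorem 5). For solid Banach spaces of densities and unrestricted samples, the price is either 1 or $\infty$, and we determine which (Theorem 6). For the Wiener class and samples $\delta^\omega_t$ at interior points, it is $1+2\max(\omega,1-\omega)$ for countably many positions and $\infty$ for uncountably many (Theorem 7).

(iv) **Higher-Order BV Spaces.** The price formula and the universal weight extend to every order. In particular, one weight handles all Hermite data (Theorem 8).

### 1.2. Related Work

- **Sampling With a Fixed Norm.** The closest work is [9]. When supports overlap, it replaces minimizers by limits of solutions whose knots avoid punctured neighborhoods of the samples. We borrow these restricted knot sets for our lower bound. For a fixed norm, existence for all data amounts to the proximinality of $\ker\Phi$, that is, to the closedness of the image of the unit ball. This is a form of Garkavi's criterion [12, Lemma 3.3]. Schlegel [14] develops approximate representer theorems for the case where it fails.

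- **Renorming.** A single closed subspace of finite codimension can always be made proximinal by an equivalent norm [12]. The difficulty here is that one regularizer must serve an infinite-dimensional class. Linear spaces of norm-attaining functionals are studied in [1]. Our two constructions enlarge selected atoms by factors that tend to 1, a device taken from polyhedral renorming [5, 7]. Spatial weights for total variation have been used for other purposes [4, 10].

- **James-Type Theorems.** Our lower bounds rest on Simons' inequality [15]. Godefroy [8] used it to pass from attainment to approximation in norm, and versions of James' theorem for perturbed functionals appear in [11, 13]. For equivalent norms, the $L^1$ obstruction is a quick consequence of this inequality. We add the exact constant, the passage from least squares with an arbitrary regularizer to linear attainment, and the obstruction for uncountably many positions.

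## 2. Mathematical Background

### 2.1. Native Space and Profiles

Let $K=[0,1]$ and $u_x=\mathbb 1_{[x,\infty)}$. We adjoin an isolated point, setting $\widehat K=K\cup\{-\infty\}$ and $u_{-\infty}=1$. The space $X=\mathcal M_{\mathrm D}(K)$ of [9] consists of the functions
$$
f=\int_{\widehat K}u_x\,\mathrm d\mu_f(x),\qquad \|f\|=|f(0^-)|+\|\mathrm Df\|_{\mathcal M}=|\mu_f|(\widehat K),
$$
where $\mu_f$ is a finite signed measure. Thus $X$ is isometric to $C(\widehat K)^*$. A *spline* is a finite linear combination of the $u_x$, $x\in\widehat K$.

Every functional in this paper has the form
$$
\langle\phi,f\rangle=\int_{\widehat K}k_\phi\,\mathrm d\mu_f,\qquad k_\phi(x)=\langle\phi,u_x\rangle .
$$
We call the step response $k_\phi$ the *profile* of $\phi$. The functional is weak\*-continuous exactly when its profile is continuous. For $t\in K$, the sample (2) has the profile
$$
k_{\delta_t^\omega}(x)=\begin{cases}1,&x<t,\\ \omega,&x=t,\\ 0,&x>t.\end{cases} \tag{3}
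$$

We twice use the following fact: all but countably many points of a set $T\subset\mathbb R$ are limits of points of $T$ from both sides. Indeed, the points isolated from a given side are endpoints of pairwise disjoint open intervals.

### 2.2. Attainment

We write $\operatorname{co}$ for the convex hull.

**Theorem 1** (Simons [15]). *Let $(H_n)$ be a uniformly bounded sequence of real functions on a nonempty set $A$. Suppose that $\sum_n\alpha_nH_n$ attains its supremum on $A$ whenever $\alpha_n\ge0$ and $\sum_n\alpha_n=1$. Then*
$$
\sup_A\,\limsup_{n\to\infty}H_n\ \ge\ \inf_{H\in\operatorname{co}\{H_n\}}\,\sup_AH .
$$

Our existence results use a standard finite-dimensional argument. Given a bounded linear map $\Phi:X\to\mathbb R^m$, a *data fidelity* is a lower-semicontinuous function $E:\mathbb R^m\to[0,\infty]$ that is finite somewhere on $\Phi(X)$. This includes least squares and feasible exact interpolation.

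**Proposition 1.** *Let $R$ be an equivalent norm on $X$, and let $r(\mathbf z)=\inf\{R(f):\Phi f=\mathbf z\}$ be the quotient norm on $\Phi(X)$. Let $\mathcal A=-\mathcal A$ be a subset of the unit ball of $R$ such that*

1. *$\Phi f\in R(f)\,\overline{\operatorname{co}}\,\Phi(\mathcal A)$ for every $f\in X$;*
2. *$r<1$ on $\overline{\Phi(\mathcal A)}\setminus\Phi(\mathcal A)$.*

*Then, for every data fidelity $E$ and every $\lambda>0$, the functional $E(\Phi f)+\lambda R(f)$ has a minimizer that is a linear combination of at most $m$ elements of $\mathcal A$.*

**Proof of Proposition 1.** By Item 1, the unit ball of $r$ is $Q=\operatorname{co}\overline{\Phi(\mathcal A)}$. We may assume that $Q\neq\{0\}$. Its extreme points lie in $\overline{\Phi(\mathcal A)}$ and satisfy $r=1$, so they lie in $\Phi(\mathcal A)$ by Item 2.

Apply the theorems of Minkowski and Carathéodory in a supporting hyperplane of $Q$. They show that every $\mathbf z$ with $r(\mathbf z)=1$ is a convex combination of at most $m$ extreme points. By scaling, every $\mathbf z\in\Phi(X)$ equals $\Phi f$ for a combination $f$ of at most $m$ elements of $\mathcal A$ with $R(f)=r(\mathbf z)$. It remains to take for $\mathbf z$ a minimizer of the coercive, lower-semicontinuous function $E+\lambda r$ on $\Phi(X)$. ∎

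## 3. Regularized Sampling

### 3.1. Definitions

**Definition 1.** A *measurement class* is a Banach space $Z$ of weak\*-continuous functionals on $X$ such that $\|k_\nu\|_\infty\le C\|\nu\|_Z$ for some $C$ and all $\nu\in Z$.

**Definition 2.** A *regularizer* is any function $R:X\to[0,\infty]$. It is *coercive* if its sublevel sets at finite levels are bounded. Let $S$ be a nonempty set of samples. We call $R$ *$(Z,S)$-solvable* if (1) has a minimizer for every finite family $\Phi$ drawn from $Z\cup S$, every $\mathbf y$, and every $\lambda>0$. The *price of existence* is
$$
\pi(Z,S)=\inf\big\{d\ge1:\ \text{some $(Z,S)$-solvable $R$ satisfies } d^{-1}\|\cdot\|\le R\le\|\cdot\|\big\}.
$$

Throughout, $\inf\emptyset=\infty$. The regularizer may depend on $Z$ and $S$, but not on the measurements drawn from them.

### 3.2. Phantom Steps

Existence fails when a knot is pushed toward a sample position that it cannot occupy without changing the sample. We give the limiting object a name.

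**Definition 3.** The *phantom steps* are the symbols $u_{t+}$ for $t\in[0,1)$ and $u_{t-}$ for $t\in(0,1]$. Functionals act on them by
$$
\langle\phi,u_{t\pm}\rangle=\lim_{h\downarrow0}\langle\phi,u_{t\pm h}\rangle .
$$

Neither the elements of $Z$ nor the samples at other positions distinguish $g=u_{t\pm}$ from $u_t$. A sample at $t$ sees the difference
$$
\sigma=\langle\delta_t^\omega,g\rangle-\langle\delta_t^\omega,u_t\rangle=\begin{cases}-\omega,&g=u_{t+},\\ 1-\omega,&g=u_{t-}.\end{cases} \tag{4}
$$

For a finite set $F$ of samples, let $Y_F=Z\oplus_1\ell_1(F)$. An element $\phi=(\nu,p)$ of this Banach space acts as $\nu+\sum_{s\in F}p_ss$. Functions $f\in X$ and phantom steps $g$ both define elements of $Y_F^*$, where their distance is
$$
d_F(f,g)=\max\Big\{\sup_{\|\nu\|_Z\le1}|\langle\nu,f\rangle-\langle\nu,g\rangle|,\ \max_{s\in F}|\langle s,f\rangle-\langle s,g\rangle|\Big\}.
$$

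**Definition 4.** The *cost* of the phantom step $g$ is
$$
\kappa(g;Z,F)=\sup_{\eta>0}\ \inf\{\|f\|:\ f\in X,\ d_F(f,g)\le\eta\}.
$$
We set $\kappa(Z,S)=\max\{1,\ \sup_{g,F}\kappa(g;Z,F)\}$, where $F$ ranges over the finite subsets of $S$.

If $F$ has no sample at $t$, the choice $f=u_t$ shows that $\kappa(u_{t\pm};Z,F)\le1$.

## 4. The Price of Existence

### 4.1. Lower Bound

Fix $Z$, a finite set $F$ of samples, and a regularizer $R$. We need only the following consequence of solvability.

*Assumption 1.* For every $\nu\in Z$, every $\mathbf y$, and every $\lambda>0$, the functional (1) with $\Phi=(F,\nu)$ has a minimizer.

We first show that Assumption 1 gives access to Simons' inequality, however irregular $R$ may be.

**Proposition 2.** *Let Assumption 1 hold. Let $b,\gamma>0$, and suppose that $A=\{f:R(f)<b\}$ is nonempty and bounded. On $A$, define*
$$
P(f)=\gamma\log\frac{b}{b-R(f)}\ \ge0 .
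$$
*Then every bounded sequence $(\phi_n)$ in $Y_F$ satisfies*
$$
\sup_{f\in A}\Big(\limsup_{n\to\infty}\langle\phi_n,f\rangle-P(f)\Big)\ \ge\ \inf_{\phi\in\operatorname{co}\{\phi_n\}}\ \sup_{f\in A}\big(\langle\phi,f\rangle-P(f)\big). \tag{5}
$$

**Proof of Proposition 2.** We claim that $\phi-P$ attains its supremum on $A$ for every $\phi=(\nu,p)\in Y_F$. Write $\langle\phi,f\rangle=\mathbf p\cdot\Phi f$, with $\Phi=(F,\nu)$ and $\mathbf p=(p,1)$.

Since $\phi$ is bounded on $A$, the function $P$ is bounded along a maximizing sequence $(f_j)$. After extraction, $\Phi f_j\to\mathbf z$ and $R(f_j)\to r_0<b$. Put $\tau=\tau(f)=\mathbf p\cdot(\Phi f-\mathbf z)/\gamma$.

Suppose that the supremum is not attained. Then $\tau<\log\frac{b-r_0}{b-R(f)}$ on $A$, which is equivalent to
$$
R(f)-r_0>(b-r_0)(1-e^{-\tau}).
$$
This last inequality also holds outside $A$, where $R\ge b$. It follows that
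$$
R(f)>r_0+(b-r_0)\tau-b\tau^2\qquad\text{for all }f\in X. \tag{6}
$$
Indeed, for $\tau\ge-1$ we have $1-e^{-\tau}\ge\tau-\tau^2$, and for $\tau<-1$ the right-hand side of (6) is negative. Now choose
$$
\lambda=\frac{\gamma^2}{b\|\mathbf p\|_2^2},\qquad \mathbf y=\mathbf z+\frac{\lambda(b-r_0)}{2\gamma}\,\mathbf p .
$$
Then $\|\Phi f-\mathbf z\|_2^2\ge\lambda b\tau^2$. By (6), every $f\in X$ satisfies
$$
\mathcal J(f)=\|\mathbf y-\mathbf z\|_2^2-\lambda(b-r_0)\tau+\|\Phi f-\mathbf z\|_2^2+\lambda R(f)>\|\mathbf y-\mathbf z\|_2^2+\lambda r_0=\lim_j\mathcal J(f_j).
$$
This contradicts Assumption 1 and proves the claim.

Next, let $B$ bound all $|\phi_n|$ on $A$, fix $f_0\in A$, and set $A'=\{f\in A:P(f)\le P(f_0)+2B+1\}$. Every countable convex combination $\phi$ of the $\phi_n$ belongs to $Y_F$. On $A\setminus A'$, the function $\phi-P$ is at least 1 below its value at $f_0$. Its maximum over $A$ is therefore attained in $A'$. Theorem 1, applied on $A'$ to the uniformly bounded functions $\phi_n-P$, gives (5). ∎

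**Theorem 2.** *Let Assumption 1 hold, let $g=u_{t\pm}$, and let $b$ be a real number with $b>\liminf_{h\downarrow0}R(u_{t\pm h})$. Then*
$$
\sup\{\|f\|:R(f)<b\}\ \ge\ \kappa(g;Z,F).
$$
*In particular, if the cost of $g$ is infinite, then $R$ is not coercive.*

The proof is given in Appendix A.1.

### 4.2. Exact Value

The lower bound is sharp for countably many samples, for instance for both one-sided limits at all rational points. The proof is also in Appendix A.1.

**Theorem 3.** *For every measurement class $Z$ and every nonempty set $S$ of samples, $\pi(Z,S)\ge\kappa(Z,S)$. If $S$ is countable, then*
$$
\pi(Z,S)=\kappa(Z,S).
$$
*In the countable case, every finite $d>\kappa(Z,S)$ is achieved by a norm for which minimizers exist with every data fidelity.*

Thus, for countable $S$, nonconvex regularizers cannot lower the price.

**Corollary 1.** *If $Z$ is reflexive and $S$ is countable, then $\pi(Z,S)=1$.*

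**Proof of Corollary 1.** The steps $u_{t\pm1/n}$ converge to $u_{t\pm}$ in the weak\* topology of $Y_F^*$, which is here the weak topology. By Mazur's lemma, convex combinations of them converge in norm. These combinations have BV norm 1, so every cost is at most 1. ∎

## 5. Resolution for Concrete Measurement Classes

### 5.1. Dyadic Weights

A *modulus* is a nondecreasing function $\psi:(0,1]\to(0,\infty)$ with $\psi(0^+)=0$. We call a weak\*-continuous functional $\nu$ *$\psi$-regular* if
$$
|k_\nu(x)-k_\nu(x')|\le C_\nu\,\psi(|x-x'|)\qquad\text{for distinct }x,x'\in K .
$$

For a dyadic rational $x\in K$, let $\ell(x)$ be the least $n\ge0$ with $2^nx\in\mathbb Z$. Given $0<\epsilon<1$, put $\theta_n=\epsilon\sqrt{\psi(2^{-n})/\psi(1)}$. We define a weight on $\widehat K$, modeled on Thomae's function, and the associated norm:
$$
w(x)=\begin{cases}1-\theta_{\ell(x)},&x\in K\text{ dyadic},\\ 1,&\text{otherwise},\end{cases}\qquad R_w(f)=\int_{\widehat K}w\,\mathrm d|\mu_f| . \tag{7}
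$$
We have $(1-\epsilon)\|\cdot\|\le R_w\le\|\cdot\|$, and $R_w(f)=\|f\|$ unless $f$ jumps at a dyadic point.

**Theorem 4.** *Let $\Phi$ consist of $m$ functionals, each of which is a sample or is $\psi$-regular. There is a finite set $G\subset\widehat K$, depending only on $\Phi$ and $w$, such that the following holds for every data fidelity $E$ and every $\lambda>0$. The set*
$$
\mathcal V=\operatorname*{argmin}_{f\in X}\big(E(\Phi f)+\lambda R_w(f)\big)
$$
*is nonempty, compact, and contained in $\operatorname{span}\{u_x:x\in G\}$. It contains a spline with at most $m$ terms. If $E$ is strictly convex, then $\mathcal V$ is a polytope whose extreme points have at most $m$ terms.*

The proof is given in Appendix A.2. Its mechanism is that a knot can be moved to the grid $2^{-n}\mathbb Z$ with an error of order $\psi(2^{-n})$, while the discount $\theta_n$ is of larger order.

By Hölder's inequality, the single modulus $\psi(h)=1/\log(e/h)$ covers $f\mapsto\int_K\nu f$ for all $\nu\in L^p(K)$ and all $p>1$. In particular, the counterexample of [9] becomes solvable for every $\epsilon\in(0,1)$.

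The weight (7) favors certain positions. The next result shows that a norm must do so if it is to guarantee spline solutions.

**Proposition 3.** *Let $R$ be a norm on $X$ such that $R(f(\cdot+h))=R(f)$ whenever both functions lie in $X$. Let*
$$
\Phi f=\Big(f(0^-),\ f(0^+),\ \int_0^\infty e^{-x}f(x)\,\mathrm dx\Big).
$$
*For every $\lambda>0$, there is $\mathbf y\in\mathbb R^3$ such that no spline minimizes (1).*

**Proof of Proposition 3.** The map $\Phi$ is onto, so $r(\mathbf z)=\inf\{R(f):\Phi f=\mathbf z\}$ is a seminorm on $\mathbb R^3$. Let $\mathbf q$ be a subgradient of $r$ at $\mathbf e=(0,0,1)$, and set $\mathbf y=\mathbf e+\lambda\mathbf q/2$. Then $\mathbf e$ is the unique minimizer of $\|\mathbf y-\mathbf z\|_2^2+\lambda r(\mathbf z)$. Hence every minimizer $f$ of (1) satisfies $\Phi f=\mathbf e$.

If such an $f$ is a spline, then $f=\sum_ia_iu_{x_i}$ with all $x_i>0$. For $0<h<\min_ix_i$, the function $e^{-h}f(\cdot+h)$ lies in $X$ and has the same measurements. Its norm is $e^{-h}R(f)<R(f)$, a contradiction. ∎

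### 5.2. Integral Measurements

We identify $\nu\in L^1(K)$ with the weak\*-continuous functional $f\mapsto\int_K\nu f$. The common modulus in Theorem 4 cannot be dispensed with.

**Theorem 5.** *Let $R$ be a coercive regularizer with $R(u_x)<\infty$ for all $x\in K$. For all but countably many $t\in(0,1)$, and for every $\omega\in[0,1]$, there are $\nu\in L^1(K)$, $\mathbf y\in\mathbb R^2$, and $\lambda>0$ such that*
$$
\big(y_1-\langle\delta_t^\omega,f\rangle\big)^2+\Big(y_2-\int_K\nu f\Big)^2+\lambda R(f)
$$
*has no minimizer. If $\sup_{x\in K}R(u_x)<\infty$, this holds for every $t\in(0,1)$.*

**Proof of Theorem 5.** The sets $\{x\in K:R(u_x)\le a\}$, $a\in\mathbb N$, cover $K$. By the fact recalled in Section 2.1, both numbers $\liminf_{h\downarrow0}R(u_{t\pm h})$ are finite for all but countably many $t$. They are finite for every $t\in(0,1)$ if $R$ is bounded on the steps.

Fix such a $t$, and let $Z=L^1(K)$ and $F=\{\delta_t^\omega\}$. Choose $g=u_{t\pm}$ such that $\sigma\ne0$ in (4). If $d_F(f,g)\le\eta$, then
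$$
|\langle\delta_t^\omega,f-u_t\rangle|\le\|f-u_t\|_{L^\infty(K)}\le\eta\qquad\text{and}\qquad|\langle\delta_t^\omega,f-u_t\rangle-\sigma|\le\eta .
$$
This is impossible for $\eta<|\sigma|/2$, so $g$ has infinite cost. Since $R$ is coercive, Theorem 2 shows that Assumption 1 fails. ∎

We now locate the threshold exactly. Let $Z\ne\{0\}$ be a Banach space continuously embedded in $L^1(K)$. It is *solid* if, for measurable $\nu'$, the conditions $\nu\in Z$ and $|\nu'|\le|\nu|$ imply $\nu'\in Z$ and $\|\nu'\|_Z\le\|\nu\|_Z$. Define
$$
\psi_Z(h)=\sup\Big\{\int_I|\nu|:\ \|\nu\|_Z\le1,\ I\subset K\text{ an interval of length at most }h\Big\}.
$$

**Theorem 6.** *Let $Z$ be solid, and let $S$ be the set of all samples.*

1. *If $\psi_Z(0^+)=0$, then $\pi(Z,S)=1$.*
2. *Otherwise, $\pi(Z,S)=\infty$. More precisely, there is a one-sided sample $s$ such that no coercive regularizer that is bounded on the unit steps is $(Z,\{s\})$-solvable.*

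**Proof of Theorem 6.** In the first case, every $\nu\in Z$ is $\psi_Z$-regular, and Theorem 4 applies for every $\epsilon$.

In the second case, there are elements of the unit ball of $Z$ whose absolute values have mass at least $c>0$ on intervals of vanishing length. After extraction, these intervals converge to a point $t$, and at least half of the mass lies on a fixed side of $t$. By solidity, we obtain a bounded sequence $(\nu_n)$ in $Z$ of probability densities that concentrate at $t$ from that side.

For the right side, take $s=\delta_t^1$ and $g=u_{t+}$. For the left side, take $s=\delta_t^0$ and $g=u_{t-}$. In both cases $|\sigma|=1$, and $\langle\nu_n,f\rangle\to\langle s,f\rangle$ for every $f\in X$. Hence $d_{\{s\}}(f,g)\le\eta$ implies
$$
1-\eta\le|\langle s,f-u_t\rangle|\le\eta\sup_n\|\nu_n\|_Z ,
$$
which fails for small $\eta$. Thus $g$ has infinite cost, and Theorem 2 applies. ∎

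### 5.3. Fourier Measurements

Intermediate prices also occur. Write $\widehat{\mathrm Df}(\xi)=\int_Ke^{-i\xi x}\,\mathrm d(\mathrm Df)(x)$. The *Wiener class* $\mathcal W$ consists of the functionals
$$
\langle\nu,f\rangle=\alpha f(0^-)+\operatorname{Re}\int_{\mathbb R}a(\xi)\,\widehat{\mathrm Df}(\xi)\,\mathrm d\xi,\qquad \alpha\in\mathbb R,\ a\in L^1(\mathbb R;\mathbb C).
$$
Its norm is the infimum of $|\alpha|+\|a\|_{L^1}$ over all such representations. It is a measurement class, and
$$
\sup_{\|\nu\|_{\mathcal W}\le1}|\langle\nu,f\rangle|=\max\big\{|f(0^-)|,\ \|\widehat{\mathrm Df}\|_\infty\big\}. \tag{8}
$$

**Theorem 7.** *Let $\omega\in[0,1]$, let $T\subset(0,1)$ be nonempty, and let $S=\{\delta_t^\omega:t\in T\}$. Then*
$$
\pi(\mathcal W,S)=\begin{cases}1+2\max(\omega,1-\omega),&T\text{ countable},\\ \infty,&T\text{ uncountable}.\end{cases}
$$
*In the second case, no coercive regularizer that is finite on all $u_t$, $t\in T$, is $(\mathcal W,S)$-solvable.*

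The proof is given in Appendix A.2. For countable $T$, one-sided samples have price 3 and symmetric samples have price 2.

The proof also shows that $\kappa(\mathcal W,S)\le3$ for every $T$. Countability therefore cannot be removed from Theorem 3. We do not obtain a general formula for uncountable $S$.

## 6. Higher-Order BV Spaces

The space $\mathcal M_N(K)$ of [9] consists of the functions
$$
f=\sum_{n=0}^{N-1}c_n\frac{(\cdot)^n}{n!}+\int_K\frac{(\cdot-x)_+^{N-1}}{(N-1)!}\,\mathrm d\mu(x),\qquad\|f\|=\sum_{n=0}^{N-1}|c_n|+\|\mu\|_{\mathcal M}.
$$
We now form $\widehat K$ by adjoining $N$ isolated points to $K$. The atom $u_x$ is the truncated power above for $x\in K$, and one of the $N$ normalized monomials otherwise. A *sample* now means a functional $f\mapsto\langle\delta_t^\omega,f^{(N-1)}\rangle$.

**Theorem 8.** *With these conventions, Theorems 2, 3, and 4 hold in $\mathcal M_N(K)$. For $N\ge2$ and $\psi(h)=h$, Theorem 4 covers every finite family of samples, values $f^{(n)}(t)$ with $n\le N-2$ and $t\in K$, and integrals of $f$ against finite measures on $K$.*

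**Proof of Theorem 8.** Apart from the definitions, the proofs of Propositions 1 and 2 and of Theorems 2, 3, and 4 use only two facts. First, the space is isometric to the measures on the union of $K$ and finitely many isolated points. Second, the profiles of the samples are given by (3) on $K$. Both facts remain true.

The profile of $f\mapsto f^{(n)}(t)$ on $K$ is $(t-x)_+^{N-1-n}/(N-1-n)!$. For $n\le N-2$, it is Lipschitz in $x$, uniformly in $t\in K$. Integrating the case $n=0$ in $t$ gives the claim for integrals. ∎

## Appendix A. Proofs

### A.1. Proofs of Section 4

**Proof of Theorem 2.** Let $A=\{R<b\}$ and $\rho_0=\sup_A\|f\|$. The set $A$ contains unit steps, so $\rho_0\ge1$. Suppose that $\rho_0<\rho<\kappa(g;Z,F)$ for some real $\rho$. Then there is $\eta>0$ such that
$$
d_F(f,g)>\eta\qquad\text{whenever }\|f\|\le\rho . \tag{9}
$$

**Step 1.** We separate $g$ from the functions whose derivative avoids punctured neighborhoods of the samples. Let $K_n$ be the set obtained from $\widehat K$ by deleting $(t'-1/n,t')\cup(t',t'+1/n)$ for each position $t'$ in $F$. These compact sets increase to $\widehat K$, and the profile of every $\phi\in Y_F$ is continuous on each of them.

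Consequently, the image in $Y_F^*$ of
$$
\{f\in X:\ \|f\|\le\rho,\ \operatorname{supp}\mu_f\subset K_n\}
$$
is convex and weak\*-compact. The same is true of its sum with the closed ball of radius $\eta$. By (9), this sum does not contain $g$. The Hahn–Banach theorem provides $\phi_n\in Y_F$ such that, after normalization,
$$
1=\langle\phi_n,g\rangle>\rho\max_{K_n}|k_{\phi_n}|+\eta\|\phi_n\|_{Y_F}. \tag{10}
$$

**Step 2.** We bound the left-hand side of (5). By (10), the sequence $(\phi_n)$ is bounded, and so are its profiles. For each $f\in X$, we have $|\mu_f|(\widehat K\setminus K_n)\to0$. Therefore $\limsup_n\langle\phi_n,f\rangle\le\|f\|/\rho$. Since $P\ge0$, the left-hand side of (5) is at most $\rho_0/\rho<1$ for every $\gamma>0$.

**Step 3.** We bound the right-hand side of (5). Choose $a<b$ and $h_j\downarrow0$ such that $R(u_{t\pm h_j})\le a$. Every $\phi\in\operatorname{co}\{\phi_n\}$ satisfies $\langle\phi,u_{t\pm h_j}\rangle\to\langle\phi,g\rangle=1$. The right-hand side of (5) is therefore at least
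$$
1-\gamma\log\frac b{b-a}.
$$
For small $\gamma$, this exceeds $\rho_0/\rho$, which contradicts Proposition 2. ∎

**Proof of Theorem 3.**

**Step 1.** We prove the lower bound. Let $R$ be $(Z,S)$-solvable with $d^{-1}\|\cdot\|\le R\le\|\cdot\|$. For every $b>1$, every finite $F\subset S$, and every $g$, Theorem 2 gives $db\ge\kappa(g;Z,F)$. Hence $d\ge\kappa(Z,S)$.

**Step 2.** We construct a norm when $S$ is countable and $\kappa=\kappa(Z,S)$ is finite. Fix $0<\epsilon<1$. Let $(F_j)_{j\ge1}$ be finite sets that increase to $S$. Let $(g_j)_{j\ge1}$ list the phantom steps at the positions of $S$, each infinitely often. By Definition 4, there are $f_j\in X$ with
$$
\|f_j\|\le\kappa+\epsilon,\qquad d_{F_j}(f_j,g_j)\le4^{-j}.
$$
Put $w_j=1-\epsilon2^{-j}$ and
$$
R(f)=\inf\Big\{\Big\|f-\sum_ja_jf_j\Big\|+\sum_jw_j|a_j|\Big\},
$$
where $(a_j)$ ranges over the finitely supported sequences. This is a seminorm. The triangle inequality gives
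$$
\frac{1-\epsilon}{\kappa+\epsilon}\,\|f\|\le R(f)\le\|f\|, \tag{11}
$$
so $R$ is an equivalent norm.

**Step 3.** We verify the hypotheses of Proposition 1 for a finite family $\Phi$ drawn from $Z\cup S$, with
$$
\mathcal A=\{\pm u_x:x\in\widehat K\}\cup\{\pm f_j/w_j:j\ge1\}.
$$
This set lies in the unit ball of $R$. For every $f$, we have $\Phi f=\int\Phi u_x\,\mathrm d\mu_f(x)\in\|f\|\,\overline{\operatorname{co}}\,\Phi(\mathcal A)$. Item 1 follows from this and the definition of $R$.

For Item 2, let $\Gamma$ be the closure of $\{\Phi u_x:x\in\widehat K\}$. By (3), each of its points is some $\Phi u_x$, or is $\Phi g$ for a phantom step $g$ at a position of $S$. For large $j$, the set $F_j$ contains the samples in $\Phi$, so that
$$
\|\Phi f_j-\Phi g_j\|_2\le C4^{-j}. \tag{12}
$$
Since $\Phi g_j\in\Gamma$ and $w_j\to1$, all cluster points of the sequence $(\Phi f_j/w_j)$ lie in $\Gamma$. Thus every point of $\overline{\Phi(\mathcal A)}\setminus\Phi(\mathcal A)$ has the form $\pm\Phi g$, where $g=g_j$ for infinitely many $j$. For such $j$ large enough, (12) and the equivalence of norms on $\Phi(X)$ yield
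$$
r(\Phi g)\le r(\Phi f_j)+C'4^{-j}\le1-\epsilon2^{-j}+C'4^{-j}<1 .
$$

Proposition 1 now gives minimizers for every data fidelity. Since $\epsilon$ is arbitrary in (11), the theorem follows. ∎

### A.2. Proofs of Section 5

**Proof of Theorem 4.** Let $r$ be the quotient norm of $R_w$ on $\Phi(X)$. Then $r(\Phi u_x)\le w(x)$ for all $x\in\widehat K$.

**Step 1.** We show that all but finitely many steps are uniformly suboptimal. Let $G_0$ consist of $\widehat K\setminus K$, the endpoints of $K$, and the sample positions in $\Phi$. Its complement is a finite union of open intervals, on each of which the profiles of the samples are constant. Hence there is $C$ such that
$$
r(\Phi u_x-\Phi u_{x'})\le C\psi(|x-x'|)
$$
for distinct $x,x'$ in the same interval.

Since $\psi(2^{-n})/\theta_n\to0$, we can fix $n$ such that all these intervals are longer than $2^{-n}$ and
$$
\beta:=1-\theta_n+C\psi(2^{-n})<1 .
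$$
Every $x\notin G_0$ lies within $2^{-n}$ of a point $x'\in2^{-n}\mathbb Z$ of the same open interval. The sequence $(\theta_k)$ is nonincreasing, so $w(x')\le1-\theta_n$. Therefore $r(\Phi u_x)\le\beta$.

Choose $\beta'\in(\beta,1)$ and set $G=G_0\cup\{x:w(x)\le\beta'\}$. This set is finite because $\theta_k\to0$. We have proved that
$$
r(\Phi u_x)\le\frac\beta{\beta'}\,w(x)\qquad\text{for all }x\notin G. \tag{13}
$$

**Step 2.** We prove existence. Let $\mathcal A=\{\pm u_x/w(x):x\in\widehat K\}$. Item 1 of Proposition 1 follows from (7). By (13), all but finitely many points of $\Phi(\mathcal A)$ lie in the closed set $\{r\le\beta/\beta'\}$, which gives Item 2. Hence $\mathcal V$ contains a spline with at most $m$ terms.

**Step 3.** We locate the knots of all solutions. Every $f\in\mathcal V$ satisfies $R_w(f)=r(\Phi f)$. By (13),
$$
R_w(f)\le\int_{\widehat K}r(\Phi u_x)\,\mathrm d|\mu_f|(x)\le R_w(f)-\Big(1-\frac\beta{\beta'}\Big)\int_{\widehat K\setminus G}w\,\mathrm d|\mu_f| .
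$$
Thus $\mu_f$ is concentrated on $G$. The set $\mathcal V$ is then the set of minimizers of a coercive, lower-semicontinuous function on a finite-dimensional space, so it is compact.

**Step 4.** We describe the extreme points when $E$ is strictly convex. All solutions then share the same $\mathbf z=\Phi f$, so
$$
\mathcal V=\{f\in\operatorname{span}\{u_x:x\in G\}:\ \Phi f=\mathbf z,\ R_w(f)\le r(\mathbf z)\}
$$
is a polytope. Suppose that $f\in\mathcal V$ has more than $m$ terms. Then some nonzero combination $v$ of the same atoms satisfies $\Phi v=0$. The function $\tau\mapsto R_w(f+\tau v)$ is affine near $0$ and minimal at $0$, so it is constant near $0$. Hence $f\pm\tau v\in\mathcal V$ for small $\tau$, and $f$ is not extreme. ∎

**Proof of Theorem 7.** Let $j_t(f)=f(t^+)-f(t^-)$ and $\Delta_{t,h}(x)=(1-|x-t|/h)_+$. The hat function $\Delta_{0,h}$ is the Fourier transform of a probability density, the Fejér kernel. Therefore the functionals $\langle\nu_{t,h},f\rangle=\int_K\Delta_{t,h}\,\mathrm d(\mathrm Df)$ satisfy
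$$
\|\nu_{t,h}\|_{\mathcal W}\le1,\qquad\lim_{h\downarrow0}\langle\nu_{t,h},f\rangle=j_t(f). \tag{14}
$$

**Step 1.** We bound the cost from below. Let $F\subset S$ be finite with $\delta_t^\omega\in F$, let $g=u_{t\pm}$, and let $\sigma$ be as in (4). Suppose that $d_F(f,g)\le\eta$, and put $v=f-u_t$. By (8) and (14), each of the numbers
$$
v(0^-),\qquad j_t(v),\qquad \mathrm Dv(K)=\widehat{\mathrm Dv}(0),\qquad\langle\delta_t^\omega,v\rangle-\sigma
$$
has absolute value at most $\eta$. Since $\langle\delta_t^\omega,v\rangle=v(0^-)+\mathrm Dv([0,t))+\omega j_t(v)$, we obtain
$$
|\mathrm Dv([0,t))-\sigma|\le3\eta,\qquad|\mathrm Dv((t,1])+\sigma|\le5\eta .
$$
Adding the masses of $\mathrm Df$ on $[0,t)$, $\{t\}$, and $(t,1]$ gives $\|f\|\ge1+2|\sigma|-9\eta$.

**Step 2.** We match this bound. Choose $h>0$ such that $[t-h,t+h]$ lies in $K$ and contains no other position of $F$. Set
$$
f_n=u_t+\frac\sigma n\sum_{i=1}^n\Delta_{t,2^{-i}h}.
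$$
Then $\|f_n\|=1+2|\sigma|$, and $f_n$ has the same samples in $F$ as $g$. For every $h'>0$ with $h'\le h$ and every $\xi\neq0$,
$$
|\widehat{\mathrm D\Delta_{t,h'}}(\xi)|=\frac{4\sin^2(h'\xi/2)}{|h'\xi|}\le\min\Big(|h'\xi|,\frac4{|h'\xi|}\Big).
$$
Summing over the scales $h'=2^{-i}h$ gives two geometric series, each bounded by 4. By (8), $d_F(f_n,g)\le8/n$. Hence $\kappa(g;\mathcal W,F)=1+2|\sigma|$, and
$$
\kappa(\mathcal W,S)=1+2\max(\omega,1-\omega).
$$
Theorem 3 settles the countable case.

**Step 3.** We turn to uncountable $T$ and select functions with a large jump. Suppose that $R$ is coercive, $(\mathcal W,S)$-solvable, and finite on all $u_t$, $t\in T$. Choose $a\ge0$ such that $T_0=\{t\in T:R(u_t)\le a\}$ is uncountable. Define $A$ and $P$ as in Proposition 2, with $b=a+1$ and $\gamma=1$. Put
$$
\rho=\sup_A\|f\|,\qquad L=2(2+\log b+\rho).
$$
Let $\chi=-1$ if $\omega\ge1/2$, and $\chi=1$ otherwise. For $t\in T_0$, define
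$$
\Psi_t(f)=Lj_t(f)+\chi\langle\delta_t^\omega,f\rangle-P(f),\qquad M_t=\sup_A\Psi_t .
$$
Testing with $u_t$ gives $M_t\ge L-1-\log b$. Choose $f_t\in A$ with $\Psi_t(f_t)>M_t-1/8$. Then $Lj_t(f_t)\ge L-2-\log b-\rho=L/2$, so
$$
J_t:=j_t(f_t)\ge\tfrac12 .
$$

**Step 4.** We make this selection uniform. Let $\eta=1/(16(2L+3))$. For every $t\in T_0$, there is $h\in\{1,1/2,1/3,\dots\}$ such that
$$
|\mathrm Df_t|\big([t-2h,t+2h]\setminus\{t\}\big)\le\eta . \tag{15}
$$
By a countable partition of $T_0$, we find an uncountable subset $T_1$ with two properties. The same $h$ works for all $t\in T_1$, and each of $J_t$, $f_t(t^-)$, $f_t(t^+)$, and $P(f_t)$ varies by at most $\eta$ over $T_1$. Fix $t\in T_1$ that is a limit of points of $T_1$ from both sides.

**Step 5.** We contradict (5) for the bounded sequence $\phi_n=L\nu_{t,h/n}+\chi\delta_t^\omega$. By (14), the left-hand side of (5) equals $M_t$.

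Let $\phi=L\nu+\chi\delta_t^\omega\in\operatorname{co}\{\phi_n\}$. The profile $k_\nu$ is continuous, takes values in $[0,1]$, equals 1 at $t$, and vanishes outside $[t-h,t+h]$. For $x\in T_1$ with $0<|x-t|<h$, inequality (15) for $f_x$ gives $\langle\nu,f_x\rangle\ge J_xk_\nu(x)-\eta$. Hence
$$
\liminf_{T_1\ni x\to t}\langle\nu,f_x\rangle\ge J_t-2\eta .
$$

If $\omega\ge1/2$, we let $x$ tend to $t$ from the right. By (15), both one-sided limits of $f_x$ at $t$ are within $\eta$ of $f_x(x^-)$. Therefore
$$
-\langle\delta_t^\omega,f_x\rangle\ge-f_t(t^-)-2\eta=-\langle\delta_t^\omega,f_t\rangle+\omega J_t-2\eta .
$$
If $\omega<1/2$, we let $x$ tend to $t$ from the left. Both limits are then within $\eta$ of $f_x(x^+)$, and
$$
\langle\delta_t^\omega,f_x\rangle\ge f_t(t^+)-2\eta=\langle\delta_t^\omega,f_t\rangle+(1-\omega)J_t-2\eta .
$$

In both cases, the term containing $J_t$ is at least $1/4$. Since also $P(f_x)\le P(f_t)+\eta$, we conclude that
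$$
\sup_{f\in A}\big(\langle\phi,f\rangle-P(f)\big)\ge\Psi_t(f_t)+\tfrac14-(2L+3)\eta>M_t+\tfrac1{16}.
$$
This holds for every $\phi\in\operatorname{co}\{\phi_n\}$, which contradicts Proposition 2. ∎

## References

[1] P. Bandyopadhyay, G. Godefroy. Linear structures in the set of norm-attaining functionals on a Banach space. *J. Convex Anal.* 13 (2006).

[2] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29 (2019).

[3] K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations* 59 (2020).

[4] M. Burger, O. L. Elvetun, B. F. Nielsen. Weighted total variation regularization for inverse problems with significant null spaces. arXiv:2512.04729 (2025).

[5] R. Deville, V. Fonf, P. Hájek. Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces. *Israel J. Math.* 105 (1998).

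[6] A. Flinth, P. Weiss. Exact solutions of infinite dimensional total-variation regularized problems. *Inf. Inference* 8 (2019).

[7] V. P. Fonf, A. J. Pallarés, R. J. Smith, S. Troyanski. Polyhedrality in pieces. arXiv:1302.0160 (2013).

[8] G. Godefroy. Boundaries of a convex set and interpolation sets. *Math. Ann.* 277 (1987).

[9] V. Guillemet, M. Unser. Sampling in BV-type spaces. arXiv:2511.13196 (2025).

[10] M. Hintermüller, K. Papafitsoros, C. N. Rautenberg. Analytical aspects of spatially adapted total variation regularisation. arXiv:1609.01074 (2016).

[11] J. Orihuela, M. Ruiz Galán. A coercive James's weak compactness theorem and nonlinear variational problems. *Nonlinear Anal.* 75 (2012).

[12] M. Rmoutil. Norm-attaining functionals and proximinal subspaces. arXiv:1503.06112 (2015).

[13] J. Saint Raymond. Weak compactness and variational characterization of the convexity. *Mediterr. J. Math.* 10 (2013).

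[14] K. Schlegel. Approximate representer theorems in non-reflexive Banach spaces. arXiv:1911.00433 (2019).

[15] S. Simons. A convergence theorem with boundary. *Pacific J. Math.* 40 (1972), 703–708.

[16] M. Unser, J. Fageot, J. P. Ward. Splines are universal solutions of linear inverse problems with generalized TV regularization. *SIAM Rev.* 59 (2017).
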